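# Query–Hypothesis Trade-offs for Exact Learning of Unordered Tree Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Amoth, Cull, and Tadepalli proved that unordered tree patterns with onto matching cannot be learned from polynomially many equivalence and subset queries. We determine how many queries are needed as the hypotheses grow. If the target has $n$ nodes and a hypothesis is a union of at most $H$ patterns, the optimal number is $2^{\Theta(n/\log\log H)}$ for all $4\le H\le n^{cn}$, where $c>0$ is a constant. It is polynomial once $H\ge 2n^n$. We obtain the corresponding tight exponent for every bound on the size of the counterexamples. The lower bounds are unconditional and hold for randomized learners. Up to factors polynomial in the counterexample size, the optimal learning time is $2^{\Theta(n/\log n)}$. Unions of patterns with a fixed number of variables each are learnable in polynomial time.

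## 1 INTRODUCTION

Expressions built from commutative operations are naturally viewed as unordered trees. A rule about such expressions is a tree pattern, in which a repeated variable demands equal subtrees. The lack of order makes such rules hard to learn, because it is unclear which parts of two examples correspond.

We work in the exact learning model of [Angluin, 1988]. The learner may ask whether a hypothesis equals the target (an equivalence query, EQ), whether it is contained in the target (a subset query, SQ), or whether one tree belongs to the target (a membership query, MQ). The classes of interest are unordered tree patterns (UT) and their finite unions, the unordered forests (UF).

Unions of ordered patterns are learnable from EQ and MQ, given enough constants [Arimura, Ishizaka, & Shinohara, 1997; Amoth, Cull, & Tadepalli, 1998]. For unordered patterns, Theorem 2 of [Amoth, Cull, & Tadepalli, 1999] shows that EQ and SQ do not suffice when hypotheses are single trees. Its proof gives a lower bound of $2^{\Omega(n^{1/3}\log n)}$ queries for $n$-node targets. The journal version [Amoth, Cull, & Tadepalli, 2001] extends nonlearnability to forests.

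Here we replace these negative results by a tight trade-off. Suppose each query contains at most $H$ trees and positive counterexamples have at most $m$ nodes, where $n\le m\le\infty$. Let $g$ be the least positive integer with $g!>H$, and put

$$\Lambda=\min\left\{\frac{n}{\log g},\ \frac ng\log\frac{gm}{n}\right\}. \tag{1}$$

Theorems 2 and 13 show that **the optimal number of queries is $2^{\Theta(\Lambda)}$ for all $H\le n^{cn}$ and all $m\ge n$.**

The 1999 paper measures queries against the size of the target alone, which is the case $m=\infty$. There the exponent is $\Theta(n/\log\log H)$. Thus polynomial-size forests save a factor of order $\log\log n$ in the exponent, and forests of $n^{cn}$ trees save only a factor of order $\log n$. Corollary 14 gives the optimal cost when both queries and hypothesis size are charged, for every number of variables.

## 2 DEFINITIONS

Trees are finite, rooted and unordered, and isomorphic trees are equal. A *pattern* has its nodes labeled by constants from an infinite alphabet, except that leaves may be labeled by variables. An *instance* has no variables. We write $|p|$ for the number of nodes of $p$. A node *carries* the subtree consisting of itself and all its descendants.

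**Matching:** A substitution $\theta$ maps variables to patterns. It is *ground* if its values are instances. The language $L(p)$ is the set of instances of the form $p\theta$. This is the one-to-one *onto* semantics. A *forest* is a finite, possibly empty, set of patterns, and its language is the union of theirs.

Order can be imposed with labels. Fix distinct constants $b_0,b_1,\dots$ and write
$$\langle t_1,\dots,t_r\rangle=b_0(b_1(t_1),\dots,b_r(t_r)).$$
Two such tuples are equal exactly when they agree componentwise.

To *freeze* a pattern is to replace its variables by distinct new constants. The following lemma is standard; compare Lemma 9 of [Amoth, Cull, & Tadepalli, 1999].

**Lemma 1** *Let $T$ be a forest, and let $h^*$ be the pattern $h$ frozen with constants occurring in neither $h$ nor $T$. The following are equivalent: (a) $L(h)\subseteq L(T)$; (b) $h^*\in L(T)$; (c) $h=p\theta$ for some $p\in T$ and some $\theta$.*

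**Proof:** Clearly (c) implies (a), and (a) implies (b). If $h^*=p\theta^*$, the new constants occur only as leaves within the values of $\theta^*$. Turning them back into variables gives (c). □

**Queries:** For a target $T$, EQ($F$) asks whether $L(F)=L(T)$, and SQ($F$) asks whether $L(F)\subseteq L(T)$. The answer "no" comes with a counterexample, called *positive* if it lies in $L(T)$. An MQ is an SQ on one instance. Learning ends when an EQ is answered "yes". Our algorithms apply SQ only to single trees and ignore its counterexamples.

A teacher is *$m$-bounded* if its positive counterexamples have at most $m$ nodes. By Lemma 1, such a teacher exists whenever the target trees have at most $m$ nodes. Let $q(n,m,H)$ be the least number of queries sufficient to learn every pattern with at most $n$ nodes from every $m$-bounded teacher, using at most $H$ trees per query. The learner knows the parameters. Its computation and the sizes of its trees are unrestricted.

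Throughout, $n$ is sufficiently large, $m\ge n$, $\log$ has base 2, and implied constants are absolute. We use $j!\ge j^{j/2}$ repeatedly. It shows that $H\le n^{cn}$ implies $g\le5cn$. Also, $\log g=\Theta(\log\log H)$ for $H\ge4$, and $\Lambda\ge\log n$ for $2\le g\le n$.

## 3 NEGATIVE RESULT FOR "ONTO" UT WITH FOREST HYPOTHESES

We construct random targets that share a large finite set of instances. Small forests cannot cover this set without exceeding it, and any instance outside it is very unlikely to be positive.

### 3.1 EXAMPLE ILLUSTRATING THE PROOF

Let $U=f(z_1,\dots,z_g)$ and $A=f(a_1,\dots,a_g)$, with distinct variables $z_i$ and distinct constants $a_i$. Consider the target
$$\langle z_1,\dots,z_g,w_1,\dots,w_r\rangle,$$
where a coin decides whether each $w_i$ is $U$ or $A$. Substituting a permutation of the $a_i$ for the $z_i$ makes $U$ equal to $A$. This gives $g!$ instances common to all targets. To write down any other positive instance, the learner must guess all $r$ coins.

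Each coin costs about $g$ nodes, which is too much when $g$ is large. To make coins cheaper, add variables $y_1,y_2$ and choose among
$$\langle\langle U,y_2\rangle,y_1\rangle,\quad \langle\langle y_2,U\rangle,y_1\rangle,\quad \langle y_1,\langle U,y_2\rangle\rangle,\quad \langle y_1,\langle y_2,U\rangle\rangle .$$
Suppose a substitution satisfies $y_1=\langle y_2,y_2\rangle$. The four trees then coincide if $y_2=U$ and are distinct otherwise. So one copy of $U$ hides two coins. A path of length $D$ similarly hides $D$ coins using $O(g+D)$ nodes.

The equations among the $y_i$ must themselves be hard to violate. We protect those at depths between $s$ and $2s$ using paths of length $s$. Only $\log D$ layers of protection are needed.

### 3.2 UT LOWER BOUND

**Theorem 2** *There is a constant $c>0$ such that the following holds for $1\le H\le n^{cn}$. A learner using at most $H$ trees per query needs $2^{\Omega(\Lambda)}$ queries to learn patterns with at most $n$ nodes from $m$-bounded teachers. This holds even for randomized learners with success probability $1/2$, and for targets with at most $9g$ variables.*

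**Definition 1** *A **hiding family** with leak $\varepsilon$ is a random pattern $p=\langle x_1,\dots,x_k,w_1,w_2,\dots\rangle$, whose **tests** $w_i$ use only the variables $x_1,\dots,x_k$, together with a finite set of **good** ground substitutions for these variables, such that:*

1. *for good $\theta$, the tree $p\theta$ does not depend on the random choices;*
2. *for any other ground $\theta$, the tree $p\theta$ takes each value with probability at most $\varepsilon$.*

*The **core** $E$ is the set of instances $p\theta$ with $\theta$ good.*

The first $k$ components of $p\theta$ determine $\theta$. Hence $|E|$ is the number of good substitutions, and a fixed instance outside $E$ lies in $L(p)$ with probability at most $\varepsilon$. The next lemma is a probabilistic form of the adversary argument of [Angluin, 1988].

**Lemma 3** *Suppose a hiding family has patterns of at most $n$ nodes, and its core consists of more than $H$ instances of at most $m$ nodes. Against some $m$-bounded teacher, any learner making $q$ queries of at most $H$ trees succeeds with probability at most $q\varepsilon$.*

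**Proof:** Fix the following script for a query on $F$. If $L(F)\not\subseteq E$, answer "no" with a fixed member of $L(F)\setminus E$. Otherwise $L(F)$ is finite, so $F$ has no variables and $|L(F)|\le H$. In that case answer an SQ with "yes", and an EQ with a fixed member of $E\setminus L(F)$.

The teacher follows the script whenever its answer is correct, and otherwise gives any correct $m$-bounded answer.

Fix the learner's coins and run it against the script. This run is independent of $p$, and it declares at most $q$ instances outside $E$ to be negative. With probability at least $1-q\varepsilon$, none of them lies in $L(p)$. All scripted answers are then correct, and no EQ is answered "yes". □

**Lemma 4** *Let $g\ge2$ and $r\ge1$, and let $D$ be a power of two with $1\le D\le g/\log g$. There is a hiding family with at most $2g$ variables, $O(rg)$ nodes and leak $2^{-rD}$. Its core consists of $g!$ instances of $O(rg4^D)$ nodes.*

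**Proof:** The variables are $y_1,\dots,y_D,z_1,\dots,z_g$. For a bit string $\omega$ of length at most $D$ and a pattern $w$, define $C_\omega[w]$ by $C_\emptyset[w]=w$ and
$$C_{\omega0}[w]=C_\omega[\langle w,y_{|\omega|+1}\rangle],\qquad C_{\omega1}[w]=C_\omega[\langle y_{|\omega|+1},w\rangle].$$
Let $e_i$ denote the equation $y_i=\langle y_{i+1},y_{i+1}\rangle$. Induction on $s\ge1$ gives:

(∗) If $|\omega|=s$ and $\theta$ satisfies $e_1,\dots,e_{s-1}$, then $C_\omega[w]\theta$ is a complete binary tree of nested pairs of depth $s$, with $w\theta$ at address $\omega$ and $y_s\theta$ at every other address.

For each scale $s\in\{1,2,4,\dots,D\}$ we define patterns $\lambda_s$ and $\mu_s$. Put $\lambda_D=f(z_1,\dots,z_g)$ and $\mu_D=f(a_1,\dots,a_g)$. For $s<D$ put $\lambda_s=\lambda_{s,s}$ and $\mu_s=\mu_{s,s}$, where
$$\lambda_{s,2s}=\mu_{s,2s}=y_{2s},\qquad \lambda_{s,i}=\langle\lambda_{s,i+1},y_{i+1}\rangle,\qquad \mu_{s,i}=\langle y_{i+1},\mu_{s,i+1}\rangle$$
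for $s\le i<2s$. Say that $\theta$ *passes scale $s$* if it satisfies $y_s=\lambda_s=\mu_s$.

Comparing components shows that $y_i=\lambda_{s,i}=\mu_{s,i}$ is equivalent to the conjunction of $e_i$ and $y_{i+1}=\lambda_{s,i+1}=\mu_{s,i+1}$. So passing a scale $s<D$ is equivalent to satisfying $e_s,\dots,e_{2s-1}$.

Call $\theta$ good if it passes every scale. A good substitution assigns a permutation of the $a_i$ to the $z_i$, and its values on the $y_i$ are forced. There are exactly $g!$ of them.

For every scale $s$, take $rD/s$ tests of the form $C_\omega[\lambda_s]$ and $rD/s$ tests of the form $C_\omega[\mu_s]$. Each test has its own independent, uniformly random $\omega\in\{0,1\}^s$.

If $\theta$ is good, (∗) shows that every test becomes $\langle y_1,y_1\rangle\theta$. If $\theta$ is not good, let $s$ be the first scale it fails. Then $e_1,\dots,e_{s-1}$ hold, and one of $\lambda_s\theta,\mu_s\theta$ differs from $y_s\theta$. By (∗), each of the corresponding $rD/s$ tests reveals its address $\omega$. Thus $p\theta$ determines $rD$ independent fair bits, which proves the leak bound.

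Each scale $s<D$ contributes $O(rD)$ nodes, and scale $D$ contributes $O(r(D+g))$. The total is $O(rg)$ because $D\log D\le g$. A core instance has at most $4rD+D$ components of size $O(g2^D)$, and $g$ components of size one. Its size is therefore $O(rg4^D)$. □

A second family handles values of $m$ close to $n$.

**Lemma 5** *For $g\ge2$ and $r\ge1$ there is a hiding family with at most $9g$ variables, $O(rg)$ nodes and leak $g^{-r/2}$. Its core has at least $g!$ instances, each of the same size as the pattern.*

**Proof:** Let $d=\lceil2\sqrt g\rceil$. Put $U_0=f(a_1,\dots,a_d)$ and $U_i=f(z_{i1},\dots,z_{id})$ for $1\le i\le d$. There are $d^2\le9g$ variables. The tests are $r$ copies of each of $U_0,\dots,U_d$, in uniformly random order.

Call $\theta$ good if $U_i\theta=U_0$ for every $i$. Good substitutions replace variables by single nodes, and their number is $(d!)^d\ge(d^2)^{d^2/4}\ge g!$.

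For any other $\theta$, the positions of the tests that become $U_0$ form a uniformly random set of size $jr$, for some $1\le j\le d$ determined by $\theta$. The tree $p\theta$ reveals this set. The number of possible sets is
$$\binom{(d+1)r}{jr}\ge\binom{(d+1)r}{r}\ge d^r\ge g^{r/2}.\qquad\Box$$

**Proof of Theorem 2:** Let $r=\lfloor\gamma n/g\rfloor$. Choose the constant $\gamma>0$ so small that the patterns of Lemmas 4 and 5 have at most $n$ nodes, and the core instances of Lemma 4 have at most $n4^D$ nodes. Take $c=\gamma/5$. Then $g\le\gamma n$, so $r\ge1$ and $r=\Omega(n/g)$.

By Lemma 3, a suitable family with leak $\varepsilon$ forces $1/(2\varepsilon)$ queries. Lemma 5 gives
$$\log(1/\varepsilon)=\Omega\big((n/g)\log g\big). \tag{2}$$
This is $\Omega(\Lambda)$ if $m<4n$.

If $m\ge4n$, let $D$ be the largest power of two not exceeding $\min\{g/\log g,\ \frac12\log(m/n)\}$. Then $n4^D\le m$, and Lemma 4 gives
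$$\log(1/\varepsilon)=rD=\Omega\big(\min\{n/\log g,\ (n/g)\log(m/n)\}\big). \tag{3}$$
The expressions inside $\Omega$ in (2) and (3) sum to at least $\Lambda$, so one of the two families proves the theorem. □

For targets with very few variables we need a third family. It uses the standard OR construction for isomorphism problems; see [Jenner et al., 2003].

**Lemma 6** *Let $k,r\ge1$, and let $d$ be a power of two. There is a hiding family with $k$ variables, $O(krd^2)$ nodes and leak $2^{-r}$. Its core has $d^k$ instances, each of the same size as the pattern.*

**Proof:** For a set $S$ of $d$ constants, we build patterns $P(x)$ and $P'(x)$ that become equal exactly when $x$ takes a value in $S$. For $S=\{a\}$ use $x$ and $a$. Given pairs $P_1,P_1'$ and $P_2,P_2'$ for the two halves of $S$, put
$$P=f(\langle P_1,P_2\rangle,\langle P_1',P_2'\rangle),\qquad P'=f(\langle P_1,P_2'\rangle,\langle P_1',P_2\rangle).$$
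The two ways of matching the children of $f$ require $P_2=P_2'$ and $P_1=P_1'$ respectively. Doubling $d$ multiplies the size by four and adds a constant, so the size is $O(d^2)$.

For each variable $x_i$ take $r$ tests, each chosen independently and uniformly from $P(x_i)$ and $P'(x_i)$. Call $\theta$ good if every $x_i\theta$ lies in $S$. A good substitution conceals all choices, and any other reveals the $r$ choices of some variable. □

## 4 BOTTOM-UP ALGORITHM FOR "ONTO" UT AND UF

In this section the target $T$ is a forest of $\ell$ patterns with at most $n$ nodes each. A pattern $h$ is *safe* if $L(h)\subseteq L(T)$. One SQ tests safety.

### 4.1 ALGORITHM DESCRIPTION

We follow the bottom-up plan that [Amoth, Cull, & Tadepalli, 1999] use for into semantics: a positive example is generalized for as long as it stays safe (Figure 1). With onto semantics, trying every generalization is too expensive. We try only those on a short list, and prove that the process can get stuck at only a few patterns. A forest can then hold all of them.

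```
procedure generalize(t):
    h = prune(t)
    while some listed set O gives a safe proper split h/O or h/Ō
        h = prune(that split)
    return h
```
*Figure 1: Generalizing One Example*

**Pruning Algorithm:** Pruning replaces all copies of a subtree by one variable, as in the counterexample minimization of [Arias & Khardon, 2002].

Let $h$ be safe, and let $S$ be a set of its non-variable subtrees. Give each distinct subtree $u$ of $h$ its own new variable $z_u$. Define $[u]_S=f([u_1]_S,\dots,[u_d]_S)$ if $u=f(u_1,\dots,u_d)\in S$, where $d\ge0$, and $[u]_S=z_u$ otherwise. Routine *prune* returns $[h]_S$ for an inclusion-minimal $S$ that makes this pattern safe.

To find $S$, list the non-variable subtrees $u_1,\dots,u_N$ carried by nodes of depth less than $n$ whose proper ancestors all have fewer than $n$ children. Thus $N\le n^n$. Start with $S=\emptyset$. While $[h]_S$ is unsafe, find by binary search the least $i$ such that $[h]_{S\cup\{u_1,\dots,u_i\}}$ is safe, and add $u_i$ to $S$.

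**Splitting Algorithm:** Let $O$ be a nonempty set of nodes of $h$ that carry the same subtree, and let $\bar O$ consist of the other nodes carrying that subtree. The *split* $h/O$ replaces the subtrees at $O$ by one new variable. A split is *proper* if its node set is nonempty and is not the set of all occurrences of a variable.

A proper split strictly enlarges the language. Indeed, $h$ is a substitution instance of $h/O$. Conversely, $h/O$ has either fewer constant-labeled nodes than $h$, or equally many and more distinct variables. No substitution has either effect, so Lemma 1 applies.

**Listing Algorithm:** Assign each subtree $u$ of $h$ a weight in $(0,1]$. A *search for $v$* is the following random depth-first process, started at the root. On reaching a node carrying $u$, it *keeps* the node with probability equal to the weight of $u$, and *drops* it otherwise. A kept node is output if it carries $v$. The search proceeds to the children of every other kept node.

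At most $1/\delta$ runs have probability at least $\delta$. They can be enumerated deterministically, in time polynomial in $|h|$ and $1/\delta$, by abandoning a partial run once its probability falls below $\delta$.

We use four listing rules, with $2\le K\le n$. Empty sets are ignored.

- **Empty** lists nothing.
- **Full** searches for each subtree of $h$ with all weights $1/2$. It lists the outputs of runs of probability at least $2^{-n}$.
- **Small($K$)** lists all sets of at most $n/K$ nodes that carry the same subtree.
- **Weighted($K$)** considers every sequence $v_1,\dots,v_j$ of subtrees of $h$ with $j\le K$, repeats allowed. It tries both $\rho_i=i/(2j)$ and $\rho_i=1/K$, for $1\le i\le j$. A subtree $u$ gets weight $\rho_i$ for the least $i$ with $v_i=u$, and weight 1 if there is no such $i$. The rule searches for $v_j$ and lists the outputs of runs of probability at least $\delta_K=2^{-\lceil5n/\ln K\rceil}$.

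**Main Algorithms:** Figure 2 gives two ways to use *generalize*. The first collects its outputs and works for any target forest. The second is for a single target tree, and saves queries by adapting the halving algorithm [Angluin, 1988; Littlestone, 1988]. Here $Z(p)$ denotes the set of possible outputs of *generalize* when the target is $p$. Patterns with the same language are identified.

```
function cover-main():
    F = {}
    while EQ(F) gives counterexample t
        F = F ∪ {generalize(t)}

function halve-main():
    t = counterexample from EQ({})
    V = all patterns with at most n nodes that match t
    repeat
        F = {h : h ∈ Z(p) for more than half of the p in V}
        if EQ(F) says yes, stop; otherwise let t be the counterexample
        if t ∈ L(F) then V = {p ∈ V : t ∉ L(p)}
        else h = generalize(t); V = {p ∈ V : h ∈ Z(p)}
```
*Figure 2: Main Algorithms*

### 4.2 ANALYSIS OF ALGORITHM

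Call a safe pattern $h$ *reduced* if, whenever $h=p\theta$ with $p\in T$, every non-variable subtree of $h$ equals $u\theta$ for some non-variable subtree $u$ of $p$. Every variable of such an $h$ is either $h$ itself or a child of a non-variable subtree, so it too is the image of a subtree of $p$. Hence $h$ has at most $n$ distinct subtrees, although it may have exponentially many nodes.

**Lemma 7** *On a safe input $h$, routine prune makes $O(n^2\log n)$ queries and returns a reduced pattern of which $h$ is a substitution instance.*

**Proof:** The substitution $\sigma:z_u\mapsto u$ sends $[w]_S$ to $w$ for every subtree $w$. If $S\subseteq S'$, the substitution $z_u\mapsto[u]_{S'}$ sends $[h]_S$ to $[h]_{S'}$. So safety is monotone in $S$.

Suppose $h=p\eta$ with $p\in T$, and let $S_\eta=\{u\eta: u\text{ a non-variable subtree of }p\}$. Then $[h]_{S_\eta}$ is obtained from $p$ by $x\mapsto[x\eta]_{S_\eta}$, so it is safe. Since $S_\eta\subseteq\{u_1,\dots,u_N\}$, the binary searches are well defined. The indices they find decrease. Deleting $u_i$ from the final $S$ therefore leaves a subset of a set that was unsafe when $u_i$ was chosen. Thus $S$ is minimal.

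Now suppose $[h]_S=p\theta$ with $p\in T$, and put $\eta=\theta\sigma$, so that $h=p\eta$. Each non-variable subtree of $[h]_S$ has the form $[w]_S$ with $w\in S$. For a non-variable subtree $u$ of $p$, this gives $u\eta\in S$ and $u\theta=[u\eta]_S$. Hence $S_\eta\subseteq S$, and minimality gives $S_\eta=S$. It follows that $[h]_S$ is reduced and $|S|\le n$. There are thus at most $n$ binary searches, of $O(n\log n)$ queries each. □

Fix an order on the variables of each $p\in T$. When $h=p\theta$ is reduced, regard the nodes of $p$ as the top nodes of $h$; "carries" always refers to subtrees of $h$. A variable $x$ of $p$ is *free* if $x\theta$ is a variable and no earlier variable has the same value. Otherwise $x$ is *tied*.

Let $O_x$ be the set of leaves of $p$ labeled $x$. For tied $x$, let $N_x$ be the set of nodes of $p$ that carry $x\theta$ and are labeled in $p$ by a constant or a free variable. Then $N_x$ is disjoint from $O_x$, and it is nonempty because $h$ is reduced.

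**Lemma 8** *Let $p\theta$ and $p\theta'$ be reduced and have the same tied variables. If their respective sets $N_x$ and $N'_x$ intersect for every tied $x$, then $L(p\theta)=L(p\theta')$.*

**Proof:** The values $x\theta$ of the free variables are distinct variables. Let $\sigma$ send each to $x\theta'$. We show $x\theta\sigma=x\theta'$ for every variable $x$ of $p$, by induction on $|x\theta|$.

For tied $x$, let $u$ be the subtree of $p$ at a node of $N_x\cap N_x'$. Then $x\theta=u\theta$ and $x\theta'=u\theta'$. Either $u$ is a free variable, or every variable $y$ in $u$ has $|y\theta|<|x\theta|$. In both cases $u\theta\sigma=u\theta'$.

Thus $p\theta\sigma=p\theta'$. The reverse inclusion of languages follows by symmetry. □

**Lemma 9** *If the rule lists at most $R$ sets at each step, generalize makes $O(nR+n^3\log n)$ queries.*

**Proof:** Let $h_1,\dots,h_j$ be successive values of $h$. They are reduced and have strictly increasing languages. Write $h_j=p\theta_j$ and $h_i=h_{i+1}\sigma_i$. Then $h_i=p\theta_i$, where $\theta_i=\theta_{i+1}\sigma_i$.

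Partition the nodes of $p$ according to the subtrees they carry under $\theta_i$. These partitions refine as $i$ increases. Each partition determines the tied variables and the sets $N_x$, since $x\theta_i$ is a non-variable exactly when its class contains a constant-labeled node of $p$. By Lemma 8 the partitions are distinct, so $j\le n$. Each step costs at most $2R$ queries and one call to *prune*. □

Call a reduced pattern *stuck* if no listed set $O$ gives a safe proper split $h/O$ or $h/\bar O$. The output of *generalize*($t$) is stuck and matches $t$.

**Lemma 10** *If $h=p\theta$ is stuck and $x$ is tied, then neither $O_x$ nor $N_x$ is listed.*

**Proof:** Let $z$ be a new variable. Changing the value of $x$ to $z$ produces $h/O_x$, so this split is safe.

The set $\bar N_x$ consists of the copies of $x\theta$ at or below leaves of $p$ labeled by tied variables. Replacing every copy of $x\theta$ by $z$ within the values of the tied variables therefore produces $h/\bar N_x$. This split is also safe.

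Both splits are proper, since their node sets contain $O_x$ and miss $N_x$. □

The next lemma is the main step. It shows that among any $K$ tied variables with the largest values, one is cheap to locate, however large $h$ is.

**Lemma 11** *Let $h=p\theta$ be stuck under Small($K$) or Weighted($K$). Then fewer than $K$ variables are tied, and $|O_x|,|N_x|\ge n/K^3$ for every tied $x$.*

**Proof:** Under Small($K$), Lemma 10 gives $|O_x|,|N_x|>n/K$. The sets $O_x$ are disjoint, so the claim follows.

Consider Weighted($K$). Order the tied variables $x_1,\dots,x_\tau$ so that their values $v_i=x_i\theta$ have nonincreasing sizes. A node of $h$ has *rank* $i$ if $i$ is least such that the node carries $v_i$. Let $n_i$ count the nodes of $p$ of rank $i$, so that $\sum_i n_i\le n$.

Fix $j\le\min(\tau,K)$ and a nonempty set $O$ of nodes of $p$ carrying $v_j$. Consider a search based on $v_1,\dots,v_j$. Take the run that keeps a reached node of rank at most $j$ exactly when it lies in $O$ or above a node of $O$. All other nodes have weight 1, so the output is $O$.

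Every dropped node belongs to $p$. To see this, note that a node of rank at most $j$ outside $p$ lies strictly below a leaf of $p$ labeled by some variable $y$ with $|y\theta|>|v_j|$. Then $y=x_i$ for some $i<j$. That leaf has rank less than $j$ and is neither in $O$ nor above it, so the search never goes below it.

A path from the root contains at most one node of each rank. Also $1-\rho\ge4^{-\rho}$ for $0\le\rho\le1/2$. The run therefore has probability at least
$$(\rho_1\cdots\rho_j)^{|O|}\prod_{i\le j}4^{-\rho_in_i}. \tag{4}$$

Suppose $\tau\ge K$. Take $O=O_{x_j}$ and $\rho_i=i/(2j)$. Since $j!/(2j)^j\ge(2e)^{-j}\ge8^{-j}$, the bound (4) is at least $2^{-\beta_j}$, where
$$\beta_j=3j|O_{x_j}|+\frac1j\sum_{i\le j}i\,n_i .$$
Using $\sum_{j\ge i}j^{-2}\le2/i$, we obtain
$$\sum_{j=1}^K\frac{\beta_j}{j}\le3\sum_{j=1}^K|O_{x_j}|+2\sum_{i=1}^K n_i\le5n .$$
As $\sum_{j\le K}1/j\ge\ln K$, some $\beta_j$ is at most $5n/\ln K$. Then $O_{x_j}$ is listed, contrary to Lemma 10. Hence $\tau<K$.

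Finally, let $O$ be $O_{x_j}$ or $N_{x_j}$, and suppose $|O|<n/K^3$. With $\rho_i=1/K$, the bound (4) is at least
$$K^{-n/K^2}\,4^{-n/K}\ge2^{-3n/K}\ge\delta_K .$$
So $O$ is listed, again contrary to Lemma 10. □

**Lemma 12** *Suppose the teacher is $m$-bounded and each target tree has at most $k$ variables. Each rule lists at most $R$ sets per step, and leaves at most $B$ stuck patterns $p\theta$ for each $p\in T$, where:*

| Rule | $R$ | $B$ |
|---|---|---|
| Empty | $0$ | $n^k$ |
| Full | $n2^n$ | $1$ |
| Small($K$) | $(eKm/n)^{n/K}$ | $K^{6K}/2$ |
| Weighted($K$) | $2Kn^K/\delta_K$ | $K^{6K}/2$ |

**Proof:** The current pattern has at most $n$ distinct subtrees and at most $m$ nodes. This gives the bounds on $R$, using $\sum_{i\le a}\binom mi\le(em/a)^a$ for Small($K$).

For Empty, choose a node of $N_x$ for each tied $x$, and a node of $O_x$ for each free $x$. These choices determine which variables are tied. By Lemma 8 they determine the language, and there are at most $n^k$ of them.

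For Full, consider the search for $x\theta$. The run that keeps exactly $O_x$ and its ancestors reaches only nodes of $p$, so its probability is at least $2^{-n}$. By Lemma 10 no variable is tied. Lemma 8 gives $B=1$.

For the other two rules, consider a stuck pattern with tied variables $x_1,\dots,x_\tau$. A *description* of it is a sequence $(o_1,w_1,\dots,o_\tau,w_\tau)$ with $o_i\in O_{x_i}$ and $w_i\in N_{x_i}$. By Lemma 11 it has at least $(n/K^3)^{2\tau}$ descriptions. By Lemma 8, patterns with different languages share no description. There are at most $n^{2\tau}$ sequences, and hence at most $K^{6\tau}$ such patterns. Summing over $\tau<K$ gives the bound. □

**Theorem 13** *For $1\le H\le n^{cn}$ and $n\le m\le\infty$,*
$$q(n,m,H)=2^{\Theta(\Lambda)}.$$
*The upper bound is achieved with $O(n\log n)$ equivalence queries. In particular, $q(n,\infty,H)=2^{\Theta(n/\log\log H)}$ for $4\le H\le n^{cn}$. For $H\ge2n^n$, $q(n,m,H)=O(n^3\log^2n)$.*

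**Proof:** The lower bound is Theorem 2. For the upper bounds, run *halve-main*.

A pattern matching the first example can be specified top-down. At each node, one either copies the example's label and continues to all its children, or writes one of $n$ variables. This is a prefix code of length at most $n$, so initially $|V|\le(n+1)^n$.

The target always remains in $V$. A negative counterexample matches some $h\in F$, and therefore matches more than half of $V$. A positive counterexample produces some $h\notin F$, which belongs to $Z(p)$ for at most half of the $p\in V$. In either case $|V|$ is at least halved. So there are $O(n\log n)$ equivalence queries, and by Lemma 9 there are $n^{O(1)}(R+1)$ queries in total.

Since $|Z(p)|\le B$ for every $p\in V$, double counting gives $|F|<2B$. Recall that $\Lambda\ge\log n$. It remains to choose a rule with $|F|\le H$ and $R=2^{O(\Lambda)}$.

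If $g<25$, then $\Lambda=\Theta(n)$. Use Full, for which $|F|\le1$.

If $g\ge25$, put $K=\lfloor(g-1)/12\rfloor\ge2$. Then
$$K^{6K}\le(g-1)^{(g-1)/2}\le(g-1)!\le H .$$
So Small($K$) is admissible, and so is Weighted($K'$) for $K'=\min(K,\lfloor\sqrt n\rfloor)$. The former has $\log R=O((n/g)\log(gm/n))$. The latter has
$$\log R=O(\sqrt n\log n+n/\log K')=O(n/\log g),$$
because $g\le n$. Use whichever bound is smaller.

If $H\ge2n^n$, use Empty. Each call to *generalize* is then one call to *prune*, and Lemma 7 gives the total. □

Routine *halve-main* is not charged for computation or for writing large hypotheses. To charge for hypothesis size, let $Q(n,k,m)$ be the least $Q$ such that $Q$ queries of at most $Q$ trees suffice to learn every pattern with at most $n$ nodes and $k$ variables from $m$-bounded teachers.

**Corollary 14** *For $k\ge1$ and $n\le m\le\infty$,*
$$Q(n,k,m)=n^{\Theta(\kappa)},\qquad\text{where }\ \kappa=\min\left\{k,\ \sqrt{\frac{n\log m}{\log n}},\ \frac{n}{\log^2n}\right\}.$$
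*Moreover, a union of $\ell$ such patterns is learnable with $\ell n^{O(\kappa)}$ queries, in time polynomial in this number and the size of the largest counterexample.*

**Proof:** Run *cover-main*. Its hypotheses contain only safe patterns, so all counterexamples are positive. Each adds a new stuck pattern. There are thus at most $\ell B$ additions, each costing $n^{O(1)}(R+1)$ queries.

According as the first, second or third term attains the minimum, use Empty, Small($\lceil\kappa\rceil$) or Weighted($\lfloor\sqrt n\rfloor$). In each case Lemma 12 gives $B,R\le n^{O(\kappa)}$. The algorithm only enumerates lists, edits trees and tests subtrees for isomorphism; it never has to match a pattern. The time bound follows.

For the lower bound, first suppose $k\le n^{1/4}$. Apply Lemma 6 with $d$ the largest power of two not exceeding $n^{1/8}$, and $r=k\log d$. The patterns have $O(n^{3/4}\log n)\le n$ nodes. Lemma 3 gives $Q\ge d^k/2=n^{\Omega(k)}$.

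Now suppose $k>n^{1/4}$. Put $g=\lfloor\kappa/9\rfloor\ge n^{1/5}$ and $H=g!-1$. Then $H=n^{\Omega(\kappa)}$ and $H\le n^{cn}$. Since $gm/n\ge m^{1/5}$, both terms in (1) are at least $\kappa\log n$. Theorem 2 uses at most $9g\le k$ variables, so either $Q>H$ or $Q\ge n^{\Omega(\kappa)}$. □

In particular, time $2^{O(n/\log n)}$ times a polynomial in the counterexample size suffices for UT. The exponent cannot be lowered to $o(n/\log n)$. Indeed, with $k=n$ the lower bound $2^{\Omega(n/\log n)}$ already holds for $\log m=\lceil n/\log^3n\rceil$, where every polynomial in $m$ is $2^{o(n/\log n)}$.

**Corollary 15** *For fixed $k$, onto UF with at most $k$ variables per tree is learnable in polynomial time from EQ and MQ, without knowledge of $n$ or $\ell$.*

**Proof:** Use *cover-main* with Empty, and let *prune* search among all non-variable subtrees. This needs no parameters and takes polynomial time.

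As in [Amoth, Cull, & Tadepalli, 1999], replace each SQ by an MQ on a frozen pattern. Divide the alphabet into infinitely many infinite pools. Copy $i$ of the algorithm freezes with constants from pool $i$ that do not occur in the queried pattern. One of the first $\ell n+1$ pools avoids the target, and by Lemma 1 that copy simulates SQ correctly. In round $j$, advance each of the first $j$ copies by one step. Stop when any EQ is answered "yes". The overhead is polynomial. □

## 5 DISCUSSION/SUMMARY

Figure 3 lists some cases of Theorem 13 for a single $n$-node target.

| Trees per query | Positive counterexamples | Optimal number of queries |
|---|---|---|
| $4\le H\le n^{cn}$ | unrestricted | $2^{\Theta(n/\log\log H)}$ |
| $H=n^{\Theta(1)}$ | any bound $m\ge n^2$ | $2^{\Theta(n/\log\log n)}$ |
| $H=n^{\Theta(1)}$ | $m=n$ | $2^{\Theta(n(\log\log n)^2/\log n)}$ |
| $2^{n^{\Omega(1)}}\le H\le n^{cn}$ | unrestricted | $2^{\Theta(n/\log n)}$ |
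| $H\ge2n^n$ | unrestricted | $O(n^3\log^2n)$ |

*Figure 3: Query Complexity of Onto UT with EQ and SQ*

The logarithm in $n/\log g$ has the same origin in both bounds. The adversary of Lemma 4 divides its nodes among logarithmically many scales. The harmonic sum in Lemma 11 shows that every target pays such a price: at some scale, a tied variable is cheap to find.

The hardness of forest hypotheses also requires many variables. By Corollary 15, the three-variable targets of the 1999 proof become easy once forests are allowed. By Corollary 14, the cost is polynomial exactly when the number of variables is bounded.

**Future Work:** The transition to polynomially many queries lies between $H=n^{cn}$ and $H=2n^n$, and its exact position is not determined here. For fixed $k$, Lemmas 6 and 12 place $Q$ between $n^{k/2-o(1)}$ and $n^{k+O(1)}$. We leave the correct coefficient of $k$ open.

## References

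[Amoth, Cull, & Tadepalli, 1998] Amoth, T. R.; Cull, P.; and Tadepalli, P. 1998. Exact learning of tree patterns from queries and counterexamples. In *Proceedings of the Eleventh Annual Conference on Computational Learning Theory*, 175–186.

[Amoth, Cull, & Tadepalli, 1999] Amoth, T. R.; Cull, P.; and Tadepalli, P. 1999. Exact learning of unordered tree patterns from queries. In *Proceedings of the Twelfth Annual Conference on Computational Learning Theory*, 323–332.

[Amoth, Cull, & Tadepalli, 2001] Amoth, T. R.; Cull, P.; and Tadepalli, P. 2001. On exact learning of unordered tree patterns. *Machine Learning* 44(3):211–243.

[Angluin, 1988] Angluin, D. 1988. Queries and concept learning. *Machine Learning* 2(4):319–342.

[Arias & Khardon, 2002] Arias, M., and Khardon, R. 2002. Learning closed Horn expressions. *Information and Computation* 178(1):214–240.

[Arimura, Ishizaka, & Shinohara, 1997] Arimura, H.; Ishizaka, H.; and Shinohara, T. 1997. Learning unions of tree patterns using queries. *Theoretical Computer Science* 185(1):47–62.

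[Jenner et al., 2003] Jenner, B.; Köbler, J.; McKenzie, P.; and Torán, J. 2003. Completeness results for graph isomorphism. *Journal of Computer and System Sciences* 66(3):549–566.

[Littlestone, 1988] Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2(4):285–318.
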